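# The Minimum Degree Algorithm as Its Own Adversary: Lower Bounds for Greedy and Noisy Reuse of Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Fahrbach, Miller, Peng, Sawlani, Wang, and Xu compute approximate minimum degree orderings in nearly-linear time using polylogarithmically many $\ell_0$-sketches. A second, independent estimator chooses each of their pivots, and they leave open how the sketches behave when they choose the pivots themselves. We show that a fixed $n$-vertex graph can make the greedy loop defeat its own sketches.

With $k\le cn/\log n$ sketches and lexicographic tie-breaking, the worst-case ratio of the pivot's degree to the minimum degree is $\widetilde\Theta(n/k)$. The fill can be $\Omega(n^2)$ on a graph where the exact algorithm has none. We then consider monotone randomized rules that compare vertices pairwise through the middle order statistics of their sketches and are accurate on fixed sets. For small constant $\epsilon$, every such rule needs $n^{1/2-o(1)}$ sketches to be $(1+\epsilon)$-approximate, and a softmin rule in the class succeeds with $\widetilde O(\sqrt n)$. The exponential perturbation of Fahrbach et al., if applied directly to the sketch estimates, has polynomial ratio for $C\log n\le k\le n^{1/4-\delta}$. Our main construction is a graph whose elimination queries the sketches, evaluates a circuit on the answers, and assembles a large neighborhood that the sketches cannot see.

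## 1 Introduction

A randomized data structure is usually analyzed on a sequence of operations that is fixed in advance. Many such structures are known to fail against an adversary who reads their answers and computes the next operation. A greedy algorithm running on a fixed input lies between these two settings. Its operations depend on earlier answers, so the oblivious analysis does not apply. However, it only ever takes the item that looks best, so the known attacks do not apply either. It is therefore natural to suspect that protecting a greedy algorithm from adaptivity is needed only for the proof.

We study this question for the minimum degree algorithm, which orders a sparse matrix by repeatedly deleting a vertex of least degree and turning its neighbors into a clique. Fahrbach et al. [FMP+18] showed that $O(\epsilon^{-2}\log n)$ copies of Cohen's $\ell_0$-sketch [Coh97] track all degrees along any fixed ordering. To generate an ordering, they use the sketches only to list candidates. They choose among the candidates using exponential perturbations and a freshly randomized local estimator. They also describe a simple variant that pivots directly on the sketches, report that it behaved well in experiments, and propose it for further study [FMP+18, Section 3.4]. We show that in the worst case their algorithm cannot be simplified in this way.

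**Main Results.** The *ratio* of an ordering is the maximum, over all steps, of the pivot's degree divided by the minimum degree, where each vertex counts as its own neighbor. The *greedy rule* pivots a vertex whose estimated degree is smallest. Unless we say otherwise, it uses the quantile estimator of [FMP+18] on $k$ sketches. Our first result also covers the pooled estimator of their experimental variant.

**Theorem 1.1.** *There is a constant $c>0$ such that the following holds for both estimators and all $2\le k\le cn/\log n$.*

1. *There is an explicit chordal graph with $n$ vertices and $O(nk\log n)$ edges on which every exact minimum degree ordering has no fill, while with probability at least $0.99$ the greedy rule with lexicographic tie-breaking has fill $\Omega(n^2)$ and ratio $\Omega(n/(k\log n))$.*
2. *On every graph and with any tie-breaking, the greedy rule has ratio $O(n\log n/k)$ with high probability.*

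One might try to repair the rule by breaking ties more carefully, rounding the estimates, or adding noise. Our main theorem treats a class of such repairs, the *pairwise rules* of Definition 2.2. In these rules, the odds between any two vertices depend monotonically on the middle order statistics of their sketches and on nothing else. A rule is *$\gamma$-accurate*, for $\gamma\le1/100$, if it uses at least $50\gamma^{-2}\ln n$ sketches and reliably orders two fixed sets whose sizes differ by a factor of $1+\gamma$.

**Theorem 1.2.** *Fix $\delta>0$. For every $\gamma$-accurate pairwise rule with $\gamma k\le n^{1/2-\delta}$, there is an $n$-vertex graph on which, with probability $1-o(1)$, the rule pivots a vertex of degree $n^{1-o(1)}$ while the minimum degree is at most $\gamma k\,n^{1/2+o(1)}$. In particular, its ratio is at least $n^{1/2-o(1)}/(\gamma k)$.*

Below, $C_0$ is a sufficiently large absolute constant.

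**Corollary 1.3.** *Fix $\delta>0$ and let $C_0\log n\le k\le n^{1-\delta}$. For every way of breaking ties, even one that consults the true degrees, there is an $n$-vertex graph on which the greedy rule has ratio at least $n^{-o(1)}\sqrt{n/k}$ with probability $1-o(1)$.*

For constant $\gamma$, the threshold $\sqrt n$ in Theorem 1.2 is optimal. This follows from the differential privacy method of Hassidim et al. [HKM+20].

**Theorem 1.4.** *For $1/n\le\epsilon\le1/100$, there is an $\epsilon$-accurate pairwise rule with $k=O(\epsilon^{-2}\sqrt n\log^{5/2}n)$ that has ratio at most $1+\epsilon$ with high probability on every $n$-vertex graph.*

The *decayed rule* applies the exponential perturbation of [FMP+18] to the sketch estimates and omits the local estimator. Its odds depend on third vertices, so it needs a separate argument.

**Theorem 1.5.** *Fix $\delta>0$, let $C_0\log n\le k\le n^{1/4-\delta}$, and let the noise scale satisfy $0<\hat\epsilon\le1/(100\ln n)$. There is an $n$-vertex graph on which the decayed rule has ratio at least $n^{1/2-o(1)}/k^2$ with probability $1-o(1)$.*

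**Techniques.** An external attacker chooses queries, stores the answers, computes with them, and submits a final set. We make the elimination process perform all four tasks. A query is a race between two adjacent vertices, and a stored bit is the presence of a vertex. Computation occurs because each pivot raises the degrees of its neighbors. Every gate costs a vertex, so the sharp exponents require an attack whose total computation is almost linear in its number of queries. We achieve this with queries drawn from a Hadamard matrix.

**Organization.** Section 2 defines the rules and discusses earlier work, and Section 3 outlines the constructions. Section 4 proves Theorem 1.1. Section 5 shows how to evaluate circuits by elimination. Sections 6 and 7 use this to prove Theorems 1.2 and 1.5, and Section 8 proves Theorem 1.4.

## 2 Preliminaries

Throughout, $n$ is sufficiently large, and *with high probability* means with probability at least $1-1/n$.

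### 2.1 Fill Graphs and Sketches

Let $N[v]$ be the closed neighborhood of $v$ in the input graph. At any step, $N^+[v]$ consists of $v$ and the remaining vertices joined to it by a path whose internal vertices are all eliminated. Its size is the *1-degree* of $v$. The *fill* of an ordering is the number of nonadjacent pairs that become adjacent.

Each vertex draws independent keys $R_1(v),\dots,R_k(v)\sim\mathrm{Exp}(1)$ once, at the start. The map $t\mapsto1-e^{-t}$ turns these into the uniform keys of [FMP+18]. The *sketch* of a nonempty set $S$ is the vector $x(S)$ with
$$x_i(S)=\min_{v\in S}R_i(v).$$
We write $x_{(r)}(S)$ for its $r$-th smallest coordinate, and we call
$$\operatorname{core}(S)=\big(x_{(r)}(S)\big)_{k/4\le r\le 3k/4}$$
the *core* of the sketch. Cores are compared coordinatewise.

The *quantile estimator* uses $Q(S)=x_{(r^*)}(S)$, where $r^*=\lfloor k(1-1/e)\rfloor$. The *pooled estimator*, which appears only in Section 4, instead lets $Q(S)$ be the $\lceil k/2\rceil$-th smallest of all $k|S|$ keys. Adding vertices to $S$ can only decrease these quantities. We abbreviate $x(v)=x(N^+[v])$ and $Q(v)=Q(N^+[v])$, so the greedy rule maximizes $Q(v)$.

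Call $S$ *$\alpha$-faithful* if the empirical distribution function of the $k$ numbers $|S|x_i(S)$ is everywhere within $\alpha$ of $1-e^{-t}$. *Faithful* means $\frac1{100}$-faithful. The following standard estimate is proved in Appendix A.

**Lemma 2.1.** *A fixed set is $\alpha$-faithful with probability at least $1-2e^{-2\alpha^2k}$. If $S$ is $\alpha$-faithful, $\alpha\le1/100$, and $k/5\le r\le4k/5$, then*
$$e^{-6\alpha}\le\frac{|S|\,x_{(r)}(S)}{-\ln(1-r/k)}\le e^{6\alpha}\qquad\text{and}\qquad\frac15<|S|\,x_{(r)}(S)<2.$$

From Section 5 onward we have $k\ge5\cdot10^5\ln n$, so a fixed set is unfaithful with probability at most $2n^{-100}$.

### 2.2 Pivot Rules

**Definition 2.2.** A pivot rule is *pairwise* if there is a function $\pi(x,x')\in[0,1]$ of two sketches with the following properties.

1. It depends only on the two cores, is nondecreasing in the first, and satisfies $\pi(x,x')+\pi(x',x)=1$.
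2. Given the keys and all earlier pivots, any two remaining vertices with $Q(a)\ne Q(b)$ satisfy
$$\Pr[\text{the pivot is }a]=\pi(x(a),x(b))\cdot\Pr[\text{the pivot is }a\text{ or }b].$$

For $0<\gamma\le1/100$, the rule is *$\gamma$-accurate* if $k\ge50\gamma^{-2}\ln n$ and $\mathbb E\,\pi(x(S),x(S'))\le n^{-10}$ for all fixed nonempty vertex sets with $|S|\ge(1+\gamma)|S'|$.

The greedy rule is pairwise however it breaks ties, with $\pi\in\{0,\frac12,1\}$. So is the rule that buckets the estimates and takes a uniformly random vertex of the best nonempty bucket. So is every *softmin rule*, which picks $v$ with probability proportional to a positive nondecreasing function of its core.

**Definition 2.3.** At each step, the *decayed rule* draws fresh independent variables $E_v\sim\mathrm{Exp}(1)$ and pivots the vertex minimizing $(1-\hat\epsilon E_v)/(1-e^{-Q(v)})$.

### 2.3 Related Works

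**Minimum Degree Orderings.** Cummings, Fahrbach, and Fatehpuria [CFF21] compute exact orderings in $O(nm)$ time on graphs with $m$ edges. Under the strong exponential time hypothesis they rule out $O(nm^{1-\delta})$ time, improving the hardness result of [FMP+18]. Both reductions force an elimination order through a hierarchy of degrees, and our hub vertices play the role of the padding clique in [FMP+18, Section 8]. These lower bounds concern exact orderings and do not address sketch reuse.

**Attacks on Sketches.** Fahrbach et al. already give an external adversary that learns a sample by deleting and reinserting elements [FMP+18, Section 3.2]. The closest work to ours is that of Ahmadian and Cohen [AC24]. They break cardinality sketches with one batch of $O(k)$ queries for the standard estimators, and with one batch of $\widetilde O(k^2)$ queries for symmetric monotone responders. They also suggest that an optimization process might imitate such an attack by accident. Quadratic attacks now cover much broader families of sketches [CNS+24, CS26].

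We borrow from [AC24] the idea of scoring an element by correlating its membership in the queries with the answers. Randomizing the query size goes back to fingerprinting attacks [HU14, SU15]. All of these attacks use an external party that computes on the answers. We know of no earlier fixed input on which sketch-based minimum degree is proved to fail at a sketch size that suffices for fixed orderings.

**Robustness from Privacy.** Differential privacy allows roughly $\sqrt t$ copies of a data structure to answer $t$ adaptive queries [HKM+20, BKM+22]. Theorem 1.4 is a direct application of this method, included to show that our exponent is correct.

## 3 Overview

### 3.1 Neighborhoods That Grow Unseen

Suppose that $D\gg k$ hub vertices are adjacent to everything. Only about a $k/D$ fraction of the other vertices have a key small enough to affect any sketch. The greedy rule prefers neighborhoods that avoid these vertices, and a union of such neighborhoods still avoids them. The rule can therefore build an enormous clique while its estimate never changes. This example is short, but it relies on ties and disappears under noise.

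### 3.2 Turning an Attack into a Graph

For noisy rules, the graph must locate the small keys. We split a large pool of vertices into groups and run many races, each between a vertex adjacent to about half of the groups in a block and a reference vertex. A group with a small key changes the winning probability by about $\theta\approx1/(\gamma k)$. With Hadamard queries, one transform computes the scores of all groups in the block, and Parseval's identity shows that at most $\theta^{-2}$ scores are large. The groups with small scores are then merged into the neighborhood of one vertex $z$.

Two costs constrain the design. Each layer of the circuit operates at a degree $5/4$ times that of the previous layer, so the depth must be $o(\log n)$. Also, uneliminated gates stay adjacent to $z$ and carry untested keys, so the whole circuit must be smaller than the working degree $D$. With $B$ blocks this gives $D\approx B\theta^{-2}$ and $n\approx BD$. The resulting ratio is $B\approx\theta\sqrt n$.

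### 3.3 Significance and Limitations

For the rules we study, no polylogarithmic number of sketches can replace the independent estimator of [FMP+18]. We do not prove a lower bound for all algorithms that read sketches. For example, our theorems do not cover rules that use different sketches at different times. We also do not claim that the exponent $1/4$ in Theorem 1.5 is optimal. Our graphs are worst-case constructions and are compatible with good behavior on practical matrices.

## 4 Determining the Ratio of the Greedy Rule

In this section $Q$ denotes either estimator. Choose $d$ with $2^{d+1}\le n/2<2^{d+2}$, and let $D=200(2d+1)k$. For small enough $c$ we have $D<n/2$. The graph consists of:

- a complete binary tree of depth $d$, whose internal vertices receive the smallest labels;
- a set $H$ of $D$ hubs, each adjacent to every other vertex;
- at least one *spare* vertex adjacent only to $H$, bringing the total to $n$.

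A non-hub $v$ is *loud* if $Q(H\cup\{v\})<Q(H)$. An internal tree vertex $v$ is *quiet* if $N[v]$ contains no loud vertex.

**Lemma 4.1.** *The greedy rule with lexicographic tie-breaking eliminates all quiet vertices before any other vertex.*

*Proof.* We first claim that $Q(H\cup S)=Q(H)$ if and only if $S$ has no loud vertex. For the pooled estimator, $Q$ decreases exactly when some added vertex has a key below $Q(H)$. For the quantile estimator, it decreases exactly when some added vertex has such a key in a coordinate $i$ with $x_i(H)\ge Q(H)$. In both cases a single vertex witnesses the decrease, which proves the claim.

Suppose only quiet vertices have been eliminated and another remains. Every remaining vertex has $Q(v)\le Q(H)$. A quiet vertex attains equality, because it has only gained neighbors of quiet vertices. An internal vertex that is not quiet still has a loud vertex in its neighborhood, so it does not attain equality. Internal vertices have the smallest labels, so the next pivot is quiet. ∎

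*Proof of Theorem 1.1.* The graph is the join of a clique and a forest. In such a graph, a vertex of minimum degree is a forest vertex with at most one forest neighbor, unless the graph is complete. Eliminating it creates no fill and leaves a graph of the same form. Hence the graph is chordal and every exact ordering has no fill.

A loud vertex $v$ owns one of the $k$ coordinate minima of $H\cup\{v\}$, or, in the pooled case, one of its $k$ smallest keys. By symmetry, this has probability at most $k/(D+1)$. Call a leaf *reached* if all its proper ancestors are quiet. This depends on the loudness of $2d+1$ tree vertices, so it fails with probability at most $1/200$. By Markov's inequality, with probability at least $0.99$ there are at least $2^{d-1}>n/16$ reached leaves.

Consider the component of the root in the forest of quiet vertices. By Lemma 4.1, its last pivot is adjacent to all reached leaves, and at that step a spare vertex has 1-degree $D+1$. This gives fill $\Omega(n^2)$ and ratio $\Omega(n/D)$, proving part 1.

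For part 2, a fixed set satisfies $1/5<|S|Q(S)<2$ except with probability $e^{-\Omega(k)}$. For the quantile estimator this is Lemma 2.1. For the pooled estimator it follows from Chernoff bounds, since the expected number of keys below $1/(5|S|)$ is at most $k/5$ and the expected number below $2/|S|$ is at least $(1-e^{-2})k$.

Let $s_0=\lfloor c'k/\ln n\rfloor$ for a small constant $c'$. If $s_0<10$, the trivial ratio $n$ suffices. Otherwise, a union bound shows that with high probability the inequalities hold for all nonempty sets of size at most $s_0$. Consider a step with minimum 1-degree $s$. If $s\le s_0/10$, a vertex of minimum degree has $Q>1/(5s)$. Any neighborhood of size at least $10s$ contains a set of size exactly $10s$, so it has $Q<1/(5s)$ and is not chosen. If $s>s_0/10$, the ratio at this step is at most $10n/s_0$. ∎

## 5 Evaluating Circuits by Elimination

We now describe the graphs used in both remaining lower bounds. The idea that a chosen vertex blocks its neighbors, and thereby computes NOR, comes from the simulation of circuits by greedy independent sets [Coo85].

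### 5.1 Circuit Graphs

Let $L\ge12$, let $D$ be a multiple of $4^{L+1}$, and set
$$D_\ell=(5/4)^\ell D,\qquad\tau=\frac1{6D}.$$

**Definition 5.1.** A *circuit graph* has the following $n$ vertices, and only the edges listed.

1. The *hubs* form a clique. They include disjoint sets $H_1,\dots,H_L$ and a set $H_{L+1}\supseteq H_L$, with $|H_\ell|=D_\ell$.
2. The *pool* vertices are partitioned into *groups*, and there is at least one *spare* vertex. Pool and spare vertices are adjacent to all of $H_{L-1}\cup H_L$.
3. The set $C$ of *controls* has size at most $D/\ln n$ and is divided into nonempty layers $0,\dots,L+1$. Each control $v$ is adjacent to a set $H(v)$ of hubs, which is $H_\ell$ in layer $\ell\ge1$.
   - Layer $0$ is partitioned into adjacent pairs $(a,b)$ called *races*. The sets $H(a)$ and $H(b)$ are disjoint from each other and from $H_1,\dots,H_{L+1}$, with $|H(a)|\ge0.8D$ and $|H(b)|=D$. The vertex $a$ may have neighbors in the pool.
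   - Layer $1$ has one *reader* for each vertex of layer $0$, adjacent to that vertex.
   - For $1\le\ell<L$, the edges between layers $\ell$ and $\ell+1$ are arbitrary.
   - Layer $L$ has one vertex for each group, adjacent to the whole group.
   - Layer $L+1$ is a single vertex $z$, adjacent to all of layer $L$.

Given an ordering, the *winner* of a race is the vertex eliminated first. Winners and $z$ have value $1$, and losers have value $0$. For $1\le\ell\le L$, a vertex of layer $\ell$ has as its value the NOR of its neighbors in layer $\ell-1$. Let $U$ be the union of the groups whose vertex in layer $L$ has value $1$.

**Lemma 5.2.** *The outputs of a fan-in-two Boolean circuit with $s$ gates and inputs and depth $O(\log n)$ can be computed from the inputs and their negations by a layered NOR circuit with $s\,n^{o(1)}$ gates and $O(\log n/\log\log n)$ layers.*

*Proof.* Make the circuit layered at a cost of a factor $O(\log n)$, and cut it into slabs of $\lfloor\frac12\log_2\log_2n\rfloor$ layers. An output of a slab depends on at most $\sqrt{\log_2n}$ of its inputs. Both that output and its negation therefore have CNF formulas with $n^{o(1)}$ clauses. A CNF formula is a NOR of NORs of literals, so each slab takes two layers. ∎

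The readers supply the outcome of each race and its negation. Thus any such circuit on the outcomes can be placed in layers $1,\dots,L$, with $4^L=n^{o(1)}$. Double negations ensure $L\ge12$.

### 5.2 Controlling the Elimination Order

The neighborhoods that arise during elimination depend on the keys. We avoid this dependence by comparing them only with fixed sets.

**Definition 5.3.** A pivot $v$ is *premature* if there are a remaining control $u$ and controls $c,c'$, possibly equal, such that
$$\operatorname{core}(N^+[u])\ge\operatorname{core}(H(u)\cup C),\qquad N^+[v]\supseteq H(c)\cup H(c'),\qquad|H(c)\cup H(c')|\ge1.2|H(u)|.$$
An ordering is *orderly* if it has no premature pivot.

**Lemma 5.4.** *On a circuit graph, a $\gamma$-accurate pairwise rule is orderly with probability $1-o(1)$. The decayed rule is orderly whenever all sets $H(u)\cup C$ and $H(c)\cup H(c')$ are faithful and every draw satisfies $\hat\epsilon E_v\le0.03$.*

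*Proof.* All these sets are faithful with probability $1-o(1)$, so assume that they are. Let $v,u,c,c'$ satisfy the conditions of Definition 5.3 at some step. Put $S=H(u)\cup C$ and $W=H(c)\cup H(c')$. Then $|W|\ge(1.2-o(1))|S|$, and Lemma 2.1 gives
$$Q(u)\ge Q(S)\ge1.05\,Q(W)\ge1.05\,Q(v).$$
By monotonicity, a pairwise rule pivots $v$ with probability at most $\pi(x(W),x(S))$. This quantity has expectation at most $n^{-10}$. We sum over $n$ steps, $n$ vertices $v$, and $n^3$ triples $(u,c,c')$.

For the decayed rule, $Q(S)=o(1)$, so the unperturbed estimate of $v$ is at least $1.04$ times that of $u$. Since $1.04\cdot0.97>1$, the vertex $v$ is not chosen. ∎

**Lemma 5.5.** *An orderly ordering begins with the winners of all races, and each race is decided while both its vertices have their original neighborhoods. If in addition $H_L$ is faithful and every key in $U$ exceeds $\tau$, then $z$ is pivoted at a step where $N^+[z]\supseteq U$ and the minimum 1-degree is at most $2D_L$.*

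*Proof.* Let phase $0$ last until every race is decided. For $\ell=1,\dots,L+1$ in turn, let phase $\ell$ last until no vertex of value $1$ remains in layer $\ell$. We prove the following by induction on the steps.

- Every pivot in phase $0$ belongs to an undecided race.
- Every pivot in phase $\ell\ge1$ has value $1$ and lies in layer $\ell$, or has value $0$ and lies in a layer at most $\ell-2$.
- No pivot before $z$ is a layer-$(L-1)$ neighbor of a layer-$L$ vertex of value $1$.

Call a vertex *heavy* in phase $\ell$ if its closed fill neighborhood contains some $H(c)\cup H(c')$ of size at least $1.2D_\ell$. By induction, no hub has been eliminated. The following remaining vertices are therefore heavy.

- Hub, pool, and spare vertices see $H_{L-1}\cup H_L$, which has size $1.8D_L\ge1.2D_{L+1}$. In phase $L+1$, so do the layer-$(L-1)$ neighbors of the value-$1$ vertices of layer $L$.
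- A control in a layer above $\ell$ has at least $1.25D_\ell$ hubs of its own.
- A loser sees both hub sets of its race. For $j\ge1$, once phase $j-1$ has ended, a value-$0$ vertex of layer $j$ sees $H_j$ and the hubs of an eliminated neighbor in layer $j-1$. In either case, a value-$0$ vertex of layer $j$ sees at least $1.64D_j\ge1.2D_{j+1}$ hubs. It is heavy in phases $j$ and $j+1$.

This list includes every pivot that the three claims forbid. It now suffices to find a remaining control $u$ with $|H(u)|=D_\ell$ and $\operatorname{core}(N^+[u])\ge\operatorname{core}(H(u)\cup C)$, since then a heavy pivot would be premature.

In phase $0$, take the vertex $b$ of an undecided race. In phase $1\le\ell\le L$, take a remaining value-$1$ vertex of layer $\ell$. Its neighbors in layer $\ell-1$ have value $0$, so they remain. In both cases $u$ has no eliminated neighbor. Thus $N^+[u]\subseteq H(u)\cup C$ for $\ell<L$, and $N^+[u]\subseteq H_L\cup C\cup U$ for $\ell=L$.

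In phase $L+1$, take $u=z$. Its eliminated neighbors are the value-$1$ vertices of layer $L$, and none of their neighbors has been eliminated. Since $H_L\subseteq H_{L+1}$,
$$U\subseteq N^+[z]\subseteq H_{L+1}\cup C\cup U.$$

The additional hypotheses are needed only in these last two phases. For $\ell\in\{L,L+1\}$, every entry of $\operatorname{core}(H_\ell\cup C)$ is below $2/D_L\le\tau$, because $H_L$ is faithful and $L\ge12$. Adding $U$ therefore leaves this core unchanged, which completes the induction. When $z$ is pivoted, a spare vertex has 1-degree $1.8D_L+1$. ∎

## 6 Attacking Pairwise Rules

In this section we prove Theorem 1.2. We build a random circuit graph independently of the keys and fix it by averaging at the end. The hypotheses imply $50k\ln n\le\gamma^2k^2\le n$.

### 6.1 Constructing the Graph

Set
$$\mu=\left\lceil\frac{4\ln n}{\ln\ln n}\right\rceil,\qquad q=e^{-3}2^{-\mu},\qquad\kappa=\frac q{4000\gamma k},\qquad\theta=\frac{q\kappa}{32},\qquad M=\left\lceil\frac{64\ln n}q\right\rceil.$$
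Let $T$ be the least power of two with $T\ge2M/\theta^2$. Then $q=n^{-o(1)}$ and $T=\gamma^2k^2n^{o(1)}$. The indices $s$ and $p$ range over $\mathbb F_2^{\log_2T}$, and $\chi_s(p)=(-1)^{\langle s,p\rangle}$.

> **Construction.**
>
> 1. The pool has $B$ blocks. Each block has $T$ groups $P_p$ of $g$ vertices. Let $D=5Tg$.
> 2. Create disjoint hub sets $H_0,A_1,\dots,A_M$ of size $D$. Let $A_j[h]$ be the first $h$ vertices of $A_j$. Let $J$ be the set of integers from $h_-$ to $h_+$, where $h_\pm=\lfloor(0.9\pm5\gamma)D\rfloor$.
> 3. For each block and each *repetition* $j\in[M]$, draw independent uniform signs $\sigma_p$. For each $s$, create a race with $H(b)=H_0$ and $H(a)=A_j[h_s]$, where $h_s\in J$ is independent and uniform. Join $a$ to every group $P_p$ of the block with $\sigma_p\chi_s(p)=1$.
> 4. Let $y_s\in\{0,1\}$ indicate that $a$ wins, and put $\hat y(p)=\frac1T\sum_s\chi_s(p)y_s$. The group $P_p$ is *accused* if $|\hat y(p)|\ge\theta$ in some repetition. Wire the circuit so that $U$ is the union of the groups that are not accused.

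The fast Walsh–Hadamard transform computes all $T\hat y(p)$ in $\log_2T$ rounds of additions and subtractions. Each round has constant depth in carry-save representation, and the final comparisons have depth $O(\log n)$. One block therefore needs a circuit of size $MT\log^{O(1)}n$ and depth $O(\log n)$.

By Lemma 5.2, we have $|C|\le BT\Lambda/\ln n$ for some multiple $\Lambda=n^{o(1)}$ of $4^{L+1}$ that does not depend on $B$ or $g$. Taking $g=B\Lambda$ gives $|C|\le D/\ln n$. The number of vertices other than spares is $O(BD+MD+D_{L+1})\le B^2T\Lambda'$ for some $\Lambda'=n^{o(1)}$. Take $B=\lfloor\sqrt{(n-1)/(T\Lambda')}\rfloor$ and add spares to reach $n$ vertices. Then
$$BD=n^{1-o(1)},\qquad D_L\le\gamma k\,n^{1/2+o(1)}.\tag{1}$$

**Lemma 6.1.** *For all outcomes of the races, $|U|\ge BD/10$.*

*Proof.* Parseval's identity gives $\sum_p\hat y(p)^2\le1$ in each repetition. Hence at most $M/\theta^2\le T/2$ groups of each block are accused. ∎

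### 6.2 Bounding the Influence of a Small Key

Fix a race $(a,b)$ in repetition $j$ and a group $P$ of its block. Let $Y$ be the union of the other groups adjacent to $a$, and define
$$S_h=Y\cup A_j[h]\cup\{a,\ b,\ \text{the reader of }a\},\qquad f(x)=\pi(x,x(N[b])).$$
Thus $N[a]$ is either $S_{h_s}$ or $S_{h_s}\cup P$. The *influence* of $P$ on the race is the average over $h\in J$ of
$$\Delta_h=f(x(S_h))-f(x(S_h\cup P))\ge0.$$
It depends neither on $h_s$ nor on the sign of $P$.

Let $w=\lfloor qD/(40k)\rfloor$ and $h_0=h_-+w$. Our parameters satisfy $1\le w\le\gamma D$ and $|J|\le11\gamma D$. Call the race *regular for $P$* if
$$f(x(S_{h_0}))\ge\tfrac34,\qquad f(x(S_{h_+}))\le\tfrac14,\qquad\tau<x_{(r)}(S_h)<\tfrac3D\quad\text{for all }h\in J,\ \tfrac k5\le r\le\tfrac{4k}5.$$

The *outer keys* are those of the vertices outside $A_1\cup\dots\cup A_M$.

**Lemma 6.2.** *With probability $1-o(1)$, the outer keys have the following properties.*

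1. *For each block and coordinate $i$, at most $\mu$ vertices in the union of that block and $C$ have $R_i(v)\le3/D$.*
2. *For each race and each group $P$ of its block, the conditional probability that the race is not regular for $P$ is at most $n^{-2}$.*

*Proof.* A block and $C$ together have at most $D/3$ vertices. The first property therefore fails for a given block and coordinate with probability at most $1/\mu!\le n^{-3}$. There are at most $n^2$ such pairs.

Since $|Y|/g$ is binomial with parameters $T-1$ and $1/2$, we have $\big||Y|-D/10\big|\le\gamma D$ except with probability $2e^{-32\gamma^2T}\le n^{-10}$. In that case every $|S_h|$ lies in $[0.93D,1.07D]$, and
$$|S_{h_0}|\le(1-3\gamma)D+3,\qquad|N[b]|=D+3,\qquad|S_{h_+}|\ge(1+4\gamma)D+2.$$
Accuracy and Markov's inequality give the two bounds on $f$, except with probability $O(n^{-10})$. The bounds on the order statistics hold whenever $S_{h_-}$ and $S_{h_+}$ are faithful. Thus regularity fails with unconditional probability $O(n^{-10})$. Apply Markov's inequality again and take a union bound over at most $n^2$ pairs. ∎

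The next lemma is the main estimate. As hubs are added, $f$ falls by $1/2$ in about $\gamma k$ jumps. One small key can cause any of these jumps early.

**Lemma 6.3.** *Fix outer keys satisfying Lemma 6.2, and suppose that $x_i(P)\le\tau$. Consider a race of the block of $P$ in which $a$, $b$, and the reader of $a$ have $i$-th keys above $3/D$. With probability at least $q/2$, the influence of $P$ on this race is at least $\kappa$.*

*Proof.* Let $F$ be the event $x_i(S_{h_+})>3/D$. It requires that at most $\mu$ specified groups be absent from $Y$, and that at most $D$ hubs have $i$-th keys above $3/D$. Hence $\Pr[F]\ge2^{-\mu}e^{-3}=q$.

Suppose that $F$ holds and the race is regular. Let $h\in J$ and $k/4\le r\le3k/4$. Coordinate $i$ is not among the $r-1$ smallest coordinates of $x(S_h)$, and adding $P$ lowers it below $x_{(r-1)}(S_h)$. Therefore $x_{(r)}(S_h\cup P)\le x_{(r-1)}(S_h)$. On the other hand, any vector $\tilde x$ obtained by lowering a single coordinate of $x(S_h)$ has $\tilde x_{(r)}\ge x_{(r-1)}(S_h)$. Since $f$ is monotone in the core,
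$$\Delta_h\ge f(x(S_h))-f(\tilde x)\qquad\text{for every such }\tilde x.\tag{2}$$

We now make an estimate that does not assume $F$ or regularity. Transform $x(S_{h_0})$ into $x(S_{h_+})$ by inserting one key at a time. For $h=h_0,\dots,h_+-1$, *round* $h$ inserts the $k$ keys of hub $h+1$ in order. The *drop* of an insertion is the resulting decrease in $f$. Drops are nonnegative and sum to at most $1$.

Just before an insertion, the *leader* of a coordinate is the hub of $A_j$ with the smallest key present in that coordinate. An insertion in round $h$ is *crowded* if some leader has index greater than $h-w$. Condition on the signs, on the values of the $k$ leading keys, and on the key being inserted. These determine the drop, while each leader is still uniform among the $h$ or $h+1$ hubs present in its coordinate. The insertion is therefore crowded with conditional probability at most
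$$\frac{k(w+1)}{0.8D}\le\frac q{16}.$$
It follows that the total drop of the crowded insertions has expectation at most $q/16$. It exceeds $1/4$ with probability at most $q/4$.

Thus, with probability at least $q-q/4-n^{-2}\ge q/2$, the event $F$ holds, the race is regular, and the uncrowded insertions have total drop at least $1/4$. Just before an uncrowded insertion in round $h$, the sketch equals $x(S_{h'})$ for all $h-w\le h'\le h$. By (2), each of these $\Delta_{h'}$ is at least the drop. Distinct insertions with positive drop start from distinct sketches, so their ranges of $h'$ are disjoint. We conclude that
$$\frac1{|J|}\sum_{h\in J}\Delta_h\ge\frac w{44\gamma D}\ge\frac q{3520\gamma k}\ge\kappa.\qquad∎$$

### 6.3 Analysis of the Attack

Given the graph and the keys, draw an independent *ideal outcome* for each race, equal to $1$ with probability $\pi(x(N[a]),x(N[b]))$.

**Lemma 6.4.** *With probability $1-o(1)$, the ideal outcomes accuse every group that has a key at most $\tau$.*

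*Proof.* Fix outer keys satisfying Lemma 6.2, such a group $P_p$, and a repetition. Lemma 6.3 applies to at least $T-\mu\ge T/2$ of its races. The fraction of races with influence at least $\kappa$ has expectation at least $q/4$, so it is at least $q/8$ with probability at least $q/8$. In that event the average $Z$ of the influences $I_s$ satisfies $Z\ge q\kappa/8=4\theta$.

Condition on all keys and on all signs except $\sigma_p$. This determines the influences. Let $\bar f_s$ be the average of $f(x(S_h))$ over $h\in J$ in race $s$. Then
$$\mathbb E[y_s\mid\sigma_p]=\bar f_s-\frac{1+\sigma_p\chi_s(p)}2\,I_s,\qquad\text{so}\qquad\mathbb E[\hat y(p)\mid\sigma_p]=Z_0-\frac{\sigma_pZ}2,$$
where $Z_0$ does not depend on $\sigma_p$. If $Z\ge4\theta$, at least one of the two signs makes this expectation at least $2\theta$ in absolute value. Given the sign, the $y_s$ are independent. By Chebyshev's inequality, $\hat y(p)$ is within $\theta$ of its expectation with probability at least $1-1/(4T\theta^2)\ge1/2$.

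Each repetition therefore accuses $P_p$ with probability at least $q/32$. The repetitions are independent given the outer keys, so all of them miss with probability at most $e^{-qM/32}\le n^{-2}$. A union bound over the groups completes the proof. ∎

*Proof of Theorem 1.2.* In each race $N[a]\cap N[b]=\{a,b\}$. Almost surely, $Q(N[a])=Q(N[b])$ can hold only if $a$ or $b$ owns the key $Q(N[b])$, which has probability $2/(D+3)$. Since $|C|\le D/\ln n$, with probability $1-o(1)$ no race is tied.

Couple the run with the ideal outcomes as follows. Whenever the pivot falls in an undecided, untied race whose vertices have their original neighborhoods, use the ideal outcome to select the winner. That outcome has not been consulted before, so by Definition 2.2 the distribution of the run is unchanged.

By Lemma 5.4 and the first part of Lemma 5.5, all races have their ideal outcomes with probability $1-o(1)$. Lemmas 6.4 and 2.1 then supply the additional hypotheses of Lemma 5.5, again with probability $1-o(1)$. Thus $z$ is pivoted with degree at least $|U|\ge BD/10$, while the minimum 1-degree is at most $2D_L$. The bounds follow from (1). By averaging, some fixed choice of the signs and of the numbers $h_s$ achieves the same success probability. ∎

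*Proof of Corollary 1.3.* Let $\gamma=40\sqrt{\ln n/k}$ and $\alpha=\gamma/15$. Two fixed sets are both $\alpha$-faithful except with probability $4n^{-14}$. If they are, and their sizes differ by a factor of at least $1+\gamma>e^{12\alpha}$, then $Q$ orders them correctly. Hence the greedy rule is $\gamma$-accurate. Apply Theorem 1.2 with $\gamma k=40\sqrt{k\ln n}\le n^{1/2-\delta/3}$. ∎

## 7 Attacking the Decayed Rule

Under the decayed rule the races interact, but we can still bound the bias of each one. With probability at least $1-1/n$, none of the at most $n^2$ draws $E_v$ exceeds $3\ln n$. We may therefore analyze the rule with each draw conditioned on $E_v\le3\ln n$, so that $\hat\epsilon E_v\le0.03$.

**Lemma 7.1.** *At any step, if $Q(b)\le Q(a)\le1$, then $a$ is at least $Q(a)/Q(b)$ times as likely to be pivoted as $b$.*

*Proof.* The rule maximizes $\lambda_v+\xi_v$, where $\lambda_v=\ln(1-e^{-Q(v)})$ and $\xi_v=-\ln(1-\hat\epsilon E_v)$. The density $\phi$ of $\xi_v$ is supported on an interval starting at $0$, where it is proportional to $\exp(-t-(1-e^{-t})/\hat\epsilon)$. Its logarithmic derivative there is at most $-2$. Hence $\phi(t-\lambda_b)\le e^{-2(\lambda_a-\lambda_b)}\phi(t-\lambda_a)$ for all $t\ge\lambda_a$.

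Let $\Phi$ be the distribution function of $\xi_v$, and let $\Psi$ be that of the best score among the other vertices. Then
$$\Pr[b]=\int_{\lambda_a}^\infty\phi(t-\lambda_b)\Phi(t-\lambda_a)\Psi(t)\,dt\le e^{-2(\lambda_a-\lambda_b)}\int_{\lambda_a}^\infty\phi(t-\lambda_a)\Phi(t-\lambda_b)\Psi(t)\,dt.$$
The last integral is $\Pr[a]$. Finally, $\lambda_a-\lambda_b\ge\frac12\ln(Q(a)/Q(b))$, since $t/(e^t-1)\ge1/2$ on $(0,1]$. ∎

We look for a pair of hub sets so evenly matched that one small key reverses the bias.

**Lemma 7.2.** *Let $A$ and $A'$ be disjoint sets of size $D$, and fix a coordinate $i$. With probability $\Omega(k^{-1/2})$,*
$$x_i(A)\ge Q(A)\ge(1+1/k)\,Q(A')\qquad\text{and}\qquad\tau<x_{(r^*-1)}(A)\le\frac{Q(A')}{1+1/k}.$$

*Proof.* Sort the $2k$ coordinates of the two sketches as $t_1<\dots<t_{2k}$. They are i.i.d., so their order is uniform and independent of the sorted values. The number of coordinates of $A$ among the first $2r^*-2$ is hypergeometric, with mode $r^*-1$ and variance at most $k$. It equals $r^*-1$ with probability $\Omega(k^{-1/2})$. Given this, with probability at least $1/6$ the value $t_{2r^*-1}$ belongs to $A'$ and $x_i(A)$ comes later. In that case
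$$x_{(r^*-1)}(A)\le t_{2r^*-2},\qquad Q(A')=t_{2r^*-1},\qquad x_i(A)\ge Q(A)\ge t_{2r^*}.$$
The gaps on the two sides of $t_{2r^*-1}$ are independent exponentials of rate at most $2kD$. Both exceed $2/(kD)$ with probability at least $e^{-8}$. The claim follows whenever $A$ and $A'$ are also faithful, since then $Q(A')<2/D$ and $x_{(r^*-1)}(A)>\tau$. ∎

*Proof of Theorem 1.5.* We use a circuit graph with new parameters. Let $M=\lceil\sqrt k\ln^2n\rceil$ and $T=\lceil k^2\ln^2n\rceil$. Create $kB$ groups of size $g$, and disjoint hub sets $A_j,A'_j$ of size $D$ for $j\in[M]$. For each group $P$ and each $j$, create $2T$ races with $H(a)=A_j$ and $H(b)=A'_j$. In $T$ of them, the *loaded* races, join $a$ to $P$.

Accuse $P$ if, for some $j$, the vertex $a$ wins at least $(\frac12+\frac1{10k})T$ unloaded races and at most $(\frac12-\frac1{10k})T$ loaded races. Wire the circuit so that $U$ is the union of the other groups. Counting has circuits of nearly linear size and logarithmic depth. By Lemma 5.2, $|C|\le kBMT\Lambda$ for some multiple $\Lambda=n^{o(1)}$ of $4^{L+1}$.

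Set $g=BMT\Lambda$ and $D=gk\lceil\ln^2n\rceil$, so that $|C|\le D/\ln n$. There are $O(BD+MD+D_{L+1})\le B^2k^4n^{o(1)}$ vertices other than spares. We can therefore take $B=n^{1/2-o(1)}/k^2$.

With probability $1-o(1)$, the sets in Lemma 5.4 are faithful. The run is then orderly, and each race is decided with its original sketches. Expose the races of one kind in the order in which they are decided. By Lemma 7.1, the vertex with larger $Q$ wins with conditional probability at least $1/2$. If the two values differ by a factor of at least $1+1/k$, this probability is at least $\frac12+\frac1{5k}$. By Azuma's inequality, every count differs from its sum of conditional probabilities by less than $T/(10k)$, except with probability $e^{-\Omega(\ln^2n)}$.

Let $\nu=3\ln n/D$. With probability $1-o(1)$, all coordinates of all the sketches $x(A_j)$ and $x(A'_j)$ are below $\nu$. Call a set *silent* if all its keys exceed $\nu$. A silent set then affects no race, and a set of at most $2g$ vertices is silent with probability at least $1-2gk\nu\ge1-6/\ln n$.

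Suppose that a group and its $8MT\le g$ race vertices and readers are silent. In each repetition, all $2T$ races have the same pair of sketches and hence weakly favor the same side. One of the two conditions for accusation then fails. By Markov's inequality, with probability $1-o(1)$ at least half of the groups lie in $U$.

Now fix the pool keys and a group with $x_i(P)\le\tau$. Independently for each $j$, with probability $\Omega(k^{-1/2})$ the pair $A_j,A'_j$ satisfies Lemma 7.2 and the $8T$ associated race vertices and readers are silent. Some $j$ has both properties, except with probability $e^{-\Omega(\ln^2n)}$. For this $j$ we have $Q(A_j\cup P)\le x_{(r^*-1)}(A_j)$. Thus $a$ is favored by a factor of $1+1/k$ in the unloaded races, and $b$ is favored by that factor in the loaded races. It follows that $P$ is accused.

Lemma 5.5 now applies with probability $1-o(1)$. It gives a ratio of at least $kBg/(4D_L)=Bn^{-o(1)}$. ∎

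## 8 Matching the Square-Root Bound

Following [HKM+20], we regard $R_1,\dots,R_k$ as the $k$ records of a database. An algorithm is $(\eta,\beta)$-private if replacing one record raises the probability $p$ of any event to at most $e^\eta p+\beta$. We use three published facts, the last two in the form given in [HKM+20, Theorems 2.6 and 2.7].

1. If one record changes each score $F_v$ by at most $\Delta$, then sampling $v$ with probability proportional to $e^{\lambda F_v}$ is $(2\lambda\Delta,0)$-private [MT07].
2. For $0<\eta_0,\beta\le1$, an adaptive sequence of $n$ steps that are each $(\eta_0,0)$-private is $(\eta_0\sqrt{2n\ln(1/\beta)}+2n\eta_0^2,\ \beta)$-private [DRV10].
3. Let $0<\eta<1/3$, $0<\beta<\eta/4$, and $k\ge\eta^{-2}\log(2\eta/\beta)$. If an $(\eta,\beta)$-private algorithm on $k$ i.i.d. records outputs a predicate, then its empirical and true means differ by at least $10\eta$ with probability less than $\beta/\eta$ [DFH+15, BNS+16].

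*Proof of Theorem 1.4.* Let $F(S)$ be the average over the core of $\ln x_{(r)}(S)$, with each term clipped to $[-2\ln n,\ln n]$. Pivot $v$ with probability proportional to $e^{\lambda F(N^+[v])}$, where $\lambda=50\ln n/\epsilon$. This is a softmin rule, so it is pairwise.

Let $\alpha=\epsilon/50$. By Lemma 2.1, if $S$ is $\alpha$-faithful, then $F(S)+\ln|S|$ is within $6\alpha$ of a constant depending only on $k$. Two $\alpha$-faithful sets with $|S|\ge(1+\epsilon)|S'|$ therefore have $F(S')-F(S)\ge\epsilon/2$, and their weights differ by a factor of at least $n^{25}$. For our choice of $k$, this proves $\epsilon$-accuracy. It also reduces the ratio bound to showing that every neighborhood in the run is $\alpha$-faithful.

Changing one coordinate moves all order statistics in the same direction, and it changes the sum of their clipped logarithms by at most $3\ln n$. Hence $F$ changes by at most $9\ln n/k$, and each step is $(900\ln^2n/(\epsilon k),0)$-private. If $k$ is a sufficiently large multiple of $\epsilon^{-2}\sqrt n\ln^{5/2}n$, the whole ordering is $(\eta,\beta)$-private with $\eta=\alpha/20$ and $\beta=n^{-10}$.

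Fix a step, a vertex $v$, and a multiple $p$ of $\alpha/2$ in $(0,1)$. Let $S=N^+[v]$ at that step, or $S=\{v\}$ if $v$ has been eliminated. The predicate
$$R\ \longmapsto\ \Big[\,|S|\min_{u\in S}R(u)\le-\ln(1-p)\,\Big]$$
is determined by the ordering and has true mean $p$. By the third fact, its empirical mean is within $\alpha/2$ of $p$, except with probability $\beta/\eta$. A union bound over the at most $2n^2/\alpha$ choices shows that every neighborhood is $\alpha$-faithful with probability $1-O(n^{-6})$. ∎

## A Guarantees for Fixed Sets

*Proof of Lemma 2.1.* The numbers $|S|x_i(S)$ are i.i.d. $\mathrm{Exp}(1)$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $k$ i.i.d. samples is everywhere within $\alpha$ of the true one, except with probability $2e^{-2\alpha^2k}$. This proves the first claim.

Let $t(p)=-\ln(1-p)$. If $S$ is $\alpha$-faithful, then $|S|x_{(r)}(S)=t(p)$ for some $p$ with $|p-r/k|\le\alpha$. Both $p$ and $r/k$ lie in $[0.19,0.81]$. On this interval, $0.21<t(p)<1.67$ and
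$$\frac d{dp}\ln t(p)=\frac1{(1-p)\,t(p)}<6.$$
The remaining claims follow. ∎
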